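\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\TT}{\mathbb T^d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}

\title[An exact uniqueness criterion for the GMFG equations]
{On Uniqueness for the Graphon Mean Field Game Equations: An Exact One-Label Criterion and the Cost of Averaging over Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider Graphon Mean Field Game equations on the torus with quadratic control cost, a bounded graphon and a smooth pairwise interaction. The solution is unique for every smooth, time and label dependent gradient drift if and only if a Lasry--Lions inequality, relaxed by a total variation term, holds at some label for each pair of flows. This determines the critical horizon. Averaging the inequality against the best label weight can underestimate that horizon by a factor of order $\log n$ on directed networks of $n$ clusters, and by an arbitrarily large factor on smooth symmetric signed graphons.
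\end{abstract}
\maketitle

\section{Introduction}
Mean Field Game (MFG) theory \cite{HCM06, LL07} describes equilibria of large populations by a Hamilton--Jacobi--Bellman (HJB) equation coupled to a Fokker--Planck--Kolmogorov (FPK) equation. In a Graphon Mean Field Game (GMFG) \cite{CH21} there is one such pair for each label $\alpha\in[0,1]$, and the pairs interact through a kernel $g(\alpha,\beta)$.

Caines, Ho, Huang, Jian and Song \cite{CHHJS} study the case of a quadratic control cost and a given drift $\nabla b(t,\alpha,x)$ on the torus. Their uniqueness hypothesis, A3 of \cite{CHHJS}, has two notable features: it does not involve $b$, and it asks for monotonicity at just \emph{one} label. As printed, it fixes that label before the two flows being compared, and it then cannot hold, because distinct flows may agree there. Their argument, however, needs only a time-integrated inequality at a label that may depend on the flows. This raises a question. Is a one-label condition the exact obstruction to non-uniqueness, and does it see anything that monotonicity averaged over the labels does not?

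We answer both parts for the pairwise coupling $\ell_1$ which is the model example of \cite{CHHJS}, with a smooth interaction kernel $\ell_2$ and a bounded, possibly directed, graphon.
\begin{itemize}
\item If $g$ and the initial law are continuous, the solution is unique for every smooth $b$ if and only if any two distinct continuous flows $\mu_1,\mu_2$ differ at some label $\alpha$ where
\begin{equation}\label{eq:intro}
\int_0^T\big\langle \mu_1-\mu_2,\ \ell_1[\mu_1]-\ell_1[\mu_2]\big\rangle(t,\alpha)\,dt\ \ge\ -\sup_t\|(\mu_1-\mu_2)(t,\alpha)\|^2 .
\end{equation}
Here $\|\cdot\|$ is the total variation norm. For measurable data, one label is replaced by a set of labels of positive measure (Theorem \ref{t:main}).
\item The criterion holds exactly when $T\le 1/\Lambda$, for a constant $\Lambda$ that depends only on $g$ and $\ell_2$. It is explicit when $g$ is symmetric and $\ell_2$ is semidefinite (Theorem \ref{t:horizon}, Proposition \ref{p:explicit}).
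\item Integrating \eqref{eq:intro} against the best weight $w(\alpha)$ gives a second horizon $1/\bar\Lambda$. For a fixed monotone $\ell_2$ of rank one, the worst ratio $\bar\Lambda/\Lambda$ over directed networks of $n$ clusters is of exact order $\log n$ (Theorem \ref{t:log}). The ratio is also unbounded over smooth symmetric signed graphons and smooth $\ell_2$, which is the class of \cite{CHHJS} (Theorem \ref{t:sym}).
\end{itemize}

The uniqueness theorems for GMFGs that we know of give sufficient conditions. They use contraction \cite{CH21} or Lasry--Lions monotonicity averaged over the labels; see Lacker and Soret \cite[Proposition 3.5]{LS23}, whose condition covers positive semidefinite graphons. Weighted averages go back to Rosen \cite{Ros65}; for several populations see \cite{BC18}. For a single population, mild violations of monotonicity are allowed in \cite{CP21, CCDE24}, under smallness conditions that depend on the dynamics, and in \cite{Hof26} for stationary equilibria. Other monotonicity conditions appear in \cite{GM23}, and examples of non-uniqueness in \cite{BF19}. In contrast, \eqref{eq:intro} is necessary as well as sufficient for each given triple $(g,\ell_2,T)$.

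The closest ideas come from static games. Asking for monotonicity in one block of coordinates is the P-function condition of \cite{MR73}, which Parise and Ozdaglar \cite{PO19} apply to network games. They obtain sufficient conditions involving the least eigenvalue of the network, as do \cite{BKD14}. Wang \cite{Wan26} gives spectral thresholds for finite logit systems, comparing the curvature of the entropy with the interaction in the symmetric case. Our sufficiency proof is a short argument of this kind, using the Hopf--Cole transform and Pinsker's inequality on path space.

The main difficulty is necessity. A violation of the criterion is only a flow of signed measures, from which two exact solutions with a smooth drift must be built. We first turn the violation into an operator of Leray--Schauder degree $-1$. We then construct drifts under which each agent in effect chooses between two paths, and the degree survives this approximation.

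Section \ref{s:setup} states the problem. Section \ref{s:response} studies the response of the agents to a given cost. Section \ref{s:unique} proves the criterion and Section \ref{s:horizon} computes the horizon. Section \ref{s:weights} treats label weights, and Section \ref{s:conclusion} discusses the scope of the results. Notation and quoted facts are gathered in the Appendix.

\section{Problem setup}\label{s:setup}
Let $\TT=\RR^d/\mathbb Z^d$ with $d\ge1$, and let $T>0$. The following assumption is in force throughout.

\begin{assumption}\label{a:data}
The function $g:[0,1]^2\to\RR$ is bounded and Borel, $\ell_2\in C^\infty(\TT\times\TT)$, and $m_0:[0,1]\to\mathcal P_1(\TT)$ is Borel. Neither $g$ nor $\ell_2$ need be symmetric.
\end{assumption}

For a flow $\mu(t,\alpha)$ of probability or signed measures, put
$$\ell_1[\mu](t,\alpha,x)=\int_0^1\int_{\TT}\ell_2(x,y)\,\mu(t,\beta,dy)\,g(\alpha,\beta)\,d\beta .$$
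A \emph{drift potential} is a real function $b\in C^\infty([0,T]\times[0,1]\times\TT)$. An agent with label $\alpha$ follows $dX=(\nabla b+{\bf a})dt+dW$ and pays $\frac12|{\bf a}|^2+\ell_1[\mu]$ per unit time. With the optimal control ${\bf a}=-\nabla v$, the GMFG equations of \cite{CHHJS} are
\begin{equation}\label{eq:gmfg}
\left\{\begin{array}{l}
\partial_tv+\nabla b\cdot\nabla v-\frac12|\nabla v|^2+\frac12\Delta v+\ell_1[\mu]=0,\\[2pt]
\partial_t\mu=-\mathrm{div}_x\big((\nabla b-\nabla v)\mu\big)+\frac12\Delta\mu,\\[2pt]
v(T,\alpha,x)=0,\qquad \mu(0,\alpha)=m_0(\alpha).
\end{array}\right.
\end{equation}
A \emph{solution} is a Borel pair $(v,\mu)$ such that, for every $\alpha$, the function $v(\cdot,\alpha,\cdot)\in C^{1,2}$ solves the HJB equation classically and $\mu(\cdot,\alpha)\in C([0,T],\mathcal P_1(\TT))$ solves the FPK equation weakly.

Let $\mathcal V_T$ be the space of Borel maps $\rho$ from $[0,T]\times[0,1]$ to the signed measures of mass zero on $\TT$, with $\|\rho(t,\alpha)\|$ bounded. Define
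$$a_\rho(\alpha)=\operatorname*{ess\,sup}_{t}\|\rho(t,\alpha)\|,\qquad
q_\rho(\alpha)=-\int_0^T\langle\rho(t,\alpha),\ell_1[\rho](t,\alpha,\cdot)\rangle\,dt .$$
Thus $q_\rho(\alpha)$ measures the failure of monotonicity at the label $\alpha$. We call $\rho$ \emph{nontrivial} if $\{a_\rho>0\}$ has positive measure. The criterion is the following.

\begin{assumption}\label{a:label}
For every nontrivial $\rho\in\mathcal V_T$, the set of labels $\alpha$ with $a_\rho(\alpha)>0$ and $q_\rho(\alpha)\le a_\rho(\alpha)^2$ has positive measure.
\end{assumption}

Our aim is to show that A\ref{a:label} is equivalent to unique solvability of \eqref{eq:gmfg} for all drift potentials.

\section{Some results on the response map}\label{s:response}
\subsection{A single label}
In this subsection the label is frozen and omitted. Let $\Omega=C([0,T],\TT)$, and let $R_b^x$ be the law of $dX=\nabla b(t,X)dt+dW$ with $X_0=x$. For $f\in L^1([0,T];C(\TT))$ put
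\begin{equation}\label{eq:gibbs}
F(\omega)=\int_0^Tf(t,\omega_t)\,dt,\qquad
P[f]=\int_{\TT}\frac{e^{-F}R_b^x}{\int e^{-F}dR_b^x}\,m_0(dx).
\end{equation}
The first lemma is the classical logarithmic transformation \cite{FS06}.

\begin{lemma}\label{l:gibbs}
Replace $\ell_1[\mu]$ in the HJB equation by a continuous function $f$. There is at most one classical solution $v$. It exists if $f$ is H\"older continuous, and it is smooth if $f$ is smooth. When $v$ exists, the diffusion with drift $\nabla b-\nabla v$ and initial law $m_0$ has law $P[f]$, and its marginals form the unique weak solution of the FPK equation.
\end{lemma}
\begin{proof}
The function $u=e^{-v}$ satisfies the linear equation $\partial_tu+\nabla b\cdot\nabla u+\frac12\Delta u=fu$ with $u(T)=1$. Schauder theory and the Feynman--Kac formula give the claims about $v$. By It\^o's formula, under $R_b^x$,
$$\exp\Big(-\int_0^T\nabla v\cdot dW-\frac12\int_0^T|\nabla v|^2dt\Big)=e^{v(0,x)-F},$$
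so Girsanov's theorem identifies the law. The FPK solution is unique because its drift is Lipschitz in $x$.
\end{proof}

\begin{lemma}\label{l:entropy}
Let $P_i=P[f_i]$ have marginals $\mu_i(t)$, for $i=1,2$. If $P_1\ne P_2$, then
$$-\int_0^T\langle\mu_1-\mu_2,f_1-f_2\rangle\,dt>\|P_1-P_2\|^2\ge\sup_t\|\mu_1(t)-\mu_2(t)\|^2 .$$
In particular, $\|P_1-P_2\|\le\int_0^T|f_1(t)-f_2(t)|_0\,dt$.
\end{lemma}
\begin{proof}
Let $p_i$ be the density of $P_i$ with respect to $P[0]$. Then $\log(p_1/p_2)$ is $F_2-F_1$ plus a function of $\omega_0$. Since $P_1$ and $P_2$ have the same initial law, the left side equals $\int(p_1-p_2)\log(p_1/p_2)\,dP[0]$. For distinct positive numbers,
$$(p_1-p_2)\log\frac{p_1}{p_2}>\frac{2(p_1-p_2)^2}{p_1+p_2}.$$
By the Cauchy--Schwarz inequality, the right side has integral at least $\|P_1-P_2\|^2$. The remaining claims follow because passing to a marginal does not increase $\|\cdot\|$.
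\end{proof}

We next show that a smooth gradient drift can imitate a random choice between two paths. Let $\mathsf d(\omega,\omega')^2=\int_0^T|\omega_t-\omega'_t|^2dt$, and let $\mathcal W$ be the 1-Wasserstein distance for $\mathsf d$.

\begin{lemma}\label{l:two}
Let $\gamma^\pm:[0,T]\to\TT$ be smooth, with $\gamma^+(t)\ne\gamma^-(t)$ for all $t$. Let $p^\pm>0$ with $p^++p^-=1$. For every $\varepsilon>0$ there is $b\in C^\infty([0,T]\times\TT)$ such that
$$\sup_x\mathcal W\big(R_b^x,\ p^+\delta_{\gamma^+}+p^-\delta_{\gamma^-}\big)<\varepsilon .$$
\end{lemma}
\begin{proof}
Let $\mathsf k_\tau$ be the heat kernel of $\frac12\Delta$ on $\TT$. Put $\tau=T/n$, $t_j=j\tau$ and $x_j^\pm=\gamma^\pm(t_j)$. Define
$$\nu_1=\delta_0,\qquad \nu_2=\sum_\pm\frac{p^\pm\,\delta_{x_2^\pm}}{\mathsf k_\tau(0,x_2^\pm)},\qquad
\nu_j=\sum_\pm\frac{\delta_{x_j^\pm}}{\mathsf k_\tau(x_{j-1}^\pm,x_j^\pm)}\quad(3\le j\le n).$$
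Let $Q^x$ be the following law on $\Omega$. Starting from $y_0=x$, the positions $y_j=\omega_{t_j}$ have law proportional to $\prod_j\mathsf k_\tau(y_{j-1},y_j)\nu_j(dy_j)$, and they are joined by independent Brownian bridges.

Drop the common factor $\mathsf k_\tau(x,0)$. The two itineraries that stay on one curve from $t_2$ on have weights $p^+$ and $p^-$. The curves are Lipschitz and a positive distance apart. By the Gaussian bounds on $\mathsf k_\tau$, each change of curve therefore contributes a factor at most $Ce^{-c/\tau}$. So all other itineraries have total weight at most $(1+Ce^{-c/\tau})^n-1$, which tends to $0$. Along the two main itineraries, $\EE|\omega_t-\gamma^\pm(t)|^2=O(\tau)$ for $t\ge t_2$. Hence $Q^x\to p^+\delta_{\gamma^+}+p^-\delta_{\gamma^-}$ in $\mathcal W$, uniformly in $x$. Fix $n$ large.

Let $\psi_j=\int\mathsf k_\delta(y,\cdot)\,\nu_j(dy)$, a smooth positive function. The probability proportional to $\prod_j\psi_j(\omega_{t_j})R_0^x$ has the same description as $Q^x$, with $\psi_j(y)dy$ in place of $\nu_j$. Now $\mathsf k_\tau$ is continuous and positive, and the law of a bridge is continuous in its end points. So this probability converges to $Q^x$ as $\delta\to0$, uniformly in $x$. Fix $\delta$ small.

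Let $\eta$ be a smooth probability density supported in $(0,s)$, where $s<\tau$, and put
$$V(t,x)=-\sum_j\eta(t_j-t)\log\psi_j(x).$$
As $s\to0$, the functional $\exp(-\int_0^TV(t,\omega_t)dt)$ converges to $\prod_j\psi_j(\omega_{t_j})$ in $L^1(R_0^x)$, uniformly in $x$. Fix $s$ small, and apply Lemma \ref{l:gibbs} with zero drift and cost $V$. It shows that the probability proportional to $\exp(-\int_0^T V\,dt)R_0^x$ is $R_b^x$, where $-b$ is the corresponding smooth value function.
\end{proof}

\subsection{The fixed point map}
Let $E=L^2([0,T]\times[0,1];C^1(\TT))$. For $f\in E$ put $N_f(\alpha)^2=\int_0^T|f(t,\alpha)|_1^2\,dt$, so that
\begin{equation}\label{eq:cheb}
|\{N_f>K\}|\le\|f\|_E^2/K^2 .
\end{equation}
Let $\mu^f(\cdot,\alpha)$ be the marginal flow of \eqref{eq:gibbs}, formed with $b$, $m_0$ and $f$ at the label $\alpha$. Define $\Phi_b(f)=\ell_1[\mu^f]$.

\begin{lemma}\label{l:fixed}
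The map $\Phi_b:E\to E$ is continuous, has bounded range, and maps bounded sets to relatively compact sets. Its fixed points are in bijection with the solutions of \eqref{eq:gmfg}. On every sufficiently large ball, $\Id-\Phi_b$ has degree $1$. In particular, a solution exists.
\end{lemma}
\begin{proof}
Boundedness is clear, and continuity follows from Lemma \ref{l:entropy}. The density in \eqref{eq:gibbs} is at most $e^{2\sqrt TN_f(\alpha)}$, so
\begin{equation}\label{eq:holder}
d_1(\mu^f(t,\alpha),\mu^f(s,\alpha))\le C_b\,e^{2\sqrt TN_f(\alpha)}|t-s|^{1/2}.
\end{equation}
Let $f$ range over a bounded set. By \eqref{eq:cheb} and \eqref{eq:holder}, the functions $\Phi_b(f)$ are equicontinuous in $t$ with values in $C^1(\TT)$. They are also bounded in $C^2(\TT)$. If $g$ is a step function, compactness follows from the Arzel\`a--Ascoli theorem. The general case follows because replacing $g$ by $g'$ moves $\Phi_b$ uniformly by at most $C\|g-g'\|_{L^2}$.

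By Lemma \ref{l:gibbs}, a solution gives the fixed point $f=\ell_1[\mu]$. The class of $f$ in $E$ determines $\mu(\cdot,\alpha)$ for almost every $\alpha$. It therefore determines $\ell_1[\mu]$ everywhere, and hence the solution. Conversely, a fixed point has the bounded, everywhere defined representative $\ell_1[\mu^f]$. This is H\"older continuous in $(t,x)$ by \eqref{eq:holder}, so Lemma \ref{l:gibbs} produces a solution. The degree is given by the homotopy $\Id-s\Phi_b$, $0\le s\le1$.
\end{proof}

\section{Uniqueness of GMFG}\label{s:unique}
Call a compact linear operator $B$ on a real Banach space \emph{odd} if $\Id-B$ is invertible and has degree $-1$. We identify a bounded kernel with its integral operator on $L^2[0,1]$, and a bounded function with the operator of multiplication by it.

\subsection{From a singular operator to an odd one}
For matrices, the next lemma is a known property of principal minors \cite{FP66}, which follows because $\det(\Id-DA)$ is affine in each entry of $D$. That argument is unavailable for a continuum of labels.

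\begin{lemma}\label{l:odd}
Let $A$ be a bounded kernel. Suppose that $\Id-DA$ is not injective for some measurable $D:[0,1]\to[0,1)$. Then $D'A$ is odd for some measurable $D':[0,1]\to[0,1]$.
\end{lemma}
\begin{proof}
Put $\eta=1/|A|_0$. Let $s_0$ be the infimum of $|\{D>0\}|$ over all $D$ as in the hypothesis. Choose such a $D$ for which $S=\{D>0\}$ has measure less than $s_0+\eta$. Put
$$\mathcal N=\ker(\Id-DA),\qquad \mathcal N^*=\ker(\Id-A^*D).$$
These spaces have the same finite dimension $k\ge1$.

\emph{Step 1: if $\phi\in\mathcal N$ and $\psi\in\mathcal N^*$ are nonzero, then $\phi\psi$ is nonzero.} The function $D1_{\{\phi\ne0\}}$ also satisfies the hypothesis. So $\{\phi\ne0\}$ is a subset of $S$ of measure at least $s_0>|S|-\eta$. The function $\chi=D\psi$ is nonzero and satisfies $\chi=DA^*\chi$. Thus $|\chi|\le|A|_0\|\chi\|_{L^1}$, which forces $|\{\chi\ne0\}|\ge\eta$. The two subsets $\{\phi\ne0\}$ and $\{\chi\ne0\}$ of $S$ must overlap in positive measure.

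\emph{Step 2: first order perturbations.} Consider bounded functions $e$ that vanish on $\{D>1-\varepsilon\}$ for some $\varepsilon>0$. The bilinear forms $M_e(\phi,\psi)=\int e\phi\psi$ on $\mathcal N\times\mathcal N^*$ make up a finite dimensional vector space $\mathcal M$. Fix representatives of bases of $\mathcal N$ and $\mathcal N^*$, so that point values are defined. Any linear functional that annihilates $\mathcal M$ also annihilates the form $(\phi,\psi)\mapsto\phi(\alpha)\psi(\alpha)$ for almost every $\alpha$. Hence this form lies in $\mathcal M$ for almost every $\alpha$. Call such $\alpha$ good.

Given good points $\alpha_1,\dots,\alpha_j$ with $0\le j<k$, choose nonzero $\phi\in\mathcal N$ and $\psi\in\mathcal N^*$ vanishing at all of them. By Step 1 there is a good point $\alpha_{j+1}$ at which $\phi\psi\ne0$. The evaluations at $\alpha_1,\dots,\alpha_k$ are then bases of the duals of both $\mathcal N$ and $\mathcal N^*$. In the corresponding coordinates, $\mathcal M$ contains all diagonal matrices. Choose $e_\pm$ with $M_{e_\pm}=\mathrm{diag}(\pm1,1,\dots,1)$.

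\emph{Step 3: the degree.} For small $s>0$, the functions $D_\pm=(1+se_\pm)D$ take values in $[0,1]$. Write $\Id-D_\pm A$ in blocks from $\mathcal N^\perp\oplus\mathcal N$ to $(\mathcal N^*)^\perp\oplus\mathcal N^*$. At $s=0$, the upper left block is invertible and the other blocks vanish. Since $DA\phi=\phi$ on $\mathcal N$, the Schur complement is $-sM_{e_\pm}+O(s^2)$. So both operators are invertible for small $s>0$.

Block elimination multiplies by unipotent finite rank perturbations of the identity, which have degree $1$. It shows that, for operators near $\Id-DA$, the degree is a fixed sign times the sign of the determinant of the Schur complement. The two operators $\Id-D_\pm A$ therefore have opposite degrees, and one of $D_\pm A$ is odd.
\end{proof}

\subsection{Reduction to two paths per label}
For $\sigma\in\mathcal V_T$ define the kernel
$$A_\sigma(\alpha,\beta)=-g(\alpha,\beta)\int_0^T\ell_2\big(\sigma(t,\alpha),\sigma(t,\beta)\big)\,dt,$$
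where $\ell_2(\nu,\nu')=\iint\ell_2(x,y)\,\nu(dx)\nu'(dy)$. For every bounded function $z$ of the label,
\begin{equation}\label{eq:qz}
q_{z\sigma}=z\,A_\sigma z .
\end{equation}
We write $I_1,\dots,I_n$ for the partition of $[0,1]$ into $n$ equal intervals.

\begin{lemma}\label{l:paths}
Suppose that A\ref{a:label} fails. Then there are $n$ and smooth curves $\gamma_i^\pm$, $i\le n$, with $\gamma_i^+(t)\ne\gamma_i^-(t)$ for all $t$, such that $A_\sigma$ is odd for
\begin{equation}\label{eq:sigma}
\sigma(t,\alpha)=\tfrac12\big(\delta_{\gamma_i^+(t)}-\delta_{\gamma_i^-(t)}\big),\qquad\alpha\in I_i .
\end{equation}
\end{lemma}
\begin{proof}
Take a nontrivial $\rho$ with $q_\rho>a^2$ almost everywhere on $\{a>0\}$, where $a=a_\rho$. Up to a null set, $\rho=a\sigma_0$ with $\|\sigma_0\|\le1$. By \eqref{eq:qz}, $A_{\sigma_0}a>a$ on $\{a>0\}$. Define $D=a/(A_{\sigma_0}a)$ on this set and $D=0$ elsewhere. Then $0\le D<1$ and $a=DA_{\sigma_0}a$. Lemma \ref{l:odd} gives $D'$ with $D'A_{\sigma_0}$ odd. For $\sigma_1=\sqrt{D'}\sigma_0$, the operator $A_{\sigma_1}=\sqrt{D'}A_{\sigma_0}\sqrt{D'}$ is odd as well, and $\|\sigma_1\|\le1$.

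Oddness is an open condition, so it suffices to approximate the kernel $A_{\sigma_1}$ in $L^2([0,1]^2)$. Fix $s>d/2$. Measures embed in $H^{-s}(\TT)$, on which $\ell_2$ is a bounded bilinear form. Hence, for $\|\sigma\|,\|\sigma'\|\le1$,
\begin{equation}\label{eq:Acont}
\|A_\sigma-A_{\sigma'}\|_{L^2}\le C\|\sigma-\sigma'\|_{L^2([0,T]\times[0,1];H^{-s})}.
\end{equation}
Let $\sigma_2$ be the cellwise average of $\sigma_1$ on the uniform $n\times n$ grid of $[0,T]\times[0,1]$. By \eqref{eq:Acont}, $A_{\sigma_2}\to A_{\sigma_1}$ as $n\to\infty$.

On each cell, $\sigma_2=\frac12(\nu^+-\nu^-)$ for the probability measures
$$\nu^\pm=2\sigma_2^\pm+(1-\|\sigma_2\|)\delta_0,$$
where $\sigma_2^\pm$ are the Jordan parts. Sample $x^\pm$ from $\nu^\pm$, independently over the cells, and put $\sigma_3=\frac12(\delta_{x^+}-\delta_{x^-})$ on the cell. If $\alpha$ and $\beta$ lie in different intervals, then $A_{\sigma_3}(\alpha,\beta)$ is an average of $n$ independent bounded terms and has mean $A_{\sigma_2}(\alpha,\beta)$. The remaining pairs $(\alpha,\beta)$ have measure $1/n$. So $\EE\|A_{\sigma_3}-A_{\sigma_2}\|_{L^2}^2=O(1/n)$, and $A_{\sigma_3}$ is odd for some $n$ and some outcome.

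Now $\sigma_3$ has the form \eqref{eq:sigma} with piecewise constant curves. The set $\{(x,y):x\ne y\}\cong\TT\times(\TT\setminus\{0\})$ is open, dense and connected in $\TT\times\TT$, also when $d=1$. So each pair of curves can be approximated in measure by a smooth curve in this set. One more use of \eqref{eq:Acont} ends the proof.
\end{proof}

\subsection{The criterion}
\begin{theorem}\label{t:main}
Under A\ref{a:data}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every drift potential $b$, the system \eqref{eq:gmfg} has exactly one solution.
\item[(ii)] Assumption A\ref{a:label} holds.
\end{enumerate}
If $g$ and $m_0$ are continuous, they are also equivalent to:
\begin{enumerate}
\item[(iii)] For all distinct $\mu_1,\mu_2\in C([0,T]\times[0,1],\mathcal P_1(\TT))$, there is a label $\alpha$ at which $\mu_1(\cdot,\alpha)\ne\mu_2(\cdot,\alpha)$ and \eqref{eq:intro} holds.
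\end{enumerate}
In particular, the validity of {\rm(i)} does not depend on $m_0$.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). Existence is part of Lemma \ref{l:fixed}. Given two distinct solutions, $\rho=\mu_1-\mu_2$ is nontrivial, since otherwise $\ell_1[\mu_1]=\ell_1[\mu_2]$. Lemmas \ref{l:gibbs} and \ref{l:entropy} give
\begin{equation}\label{eq:strict}
q_\rho(\alpha)>\sup_t\|\rho(t,\alpha)\|^2\quad\text{whenever }\rho(\cdot,\alpha)\ne0 .
\end{equation}
This contradicts A\ref{a:label}.

(i)$\Rightarrow$(ii). Suppose that A\ref{a:label} fails, and take $\sigma$ from Lemma \ref{l:paths}. Put $\bar\mu=\frac12(\delta_{\gamma_i^+(t)}+\delta_{\gamma_i^-(t)})$ on $I_i$, and $\bar f=\ell_1[\bar\mu]$. Define
$$\mathsf Lf(\alpha)=-\int_0^T\langle\sigma(t,\alpha),f(t,\alpha,\cdot)\rangle\,dt,\qquad \mathsf Mz=\ell_1[z\sigma].$$
The operator $\mathsf L:E\to L^2[0,1]$ is bounded. The operator $\mathsf M$ is bounded from $L^1[0,1]$ to $E$. It is compact from $L^2[0,1]$ to $E$, because it has finite rank when $g$ is a step function. Since $\mathsf{LM}=A_\sigma$, the operator $\mathsf{ML}$ is odd.

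For a bounded function $h$ of the label, consider the compact map
$$\Theta_h(f)=\bar f+\mathsf M\tanh(h+\mathsf Lf).$$
It is the analogue of $\Phi_b$ when $R_b^x$ is replaced by the law that gives weights $\frac12(1\pm\tanh h)$ to $\gamma_i^\pm$. Indeed, multiplying that law by $e^{-F}$ and normalizing gives the weights $\frac12(1\pm z)$ with $z=\tanh(h+\mathsf Lf)$, and the marginals are then $\bar\mu+z\sigma$.

Take $h_0=-\mathsf L\bar f$. Since $|\tanh u-u|\le u^2$ and $\mathsf M$ is bounded on $L^1$,
$$\Theta_{h_0}(\bar f+f)=\bar f+\mathsf{ML}f+O(\|f\|_E^2).$$
So there are a small ball $\mathcal B$ around $\bar f$ and a number $c>0$ such that $\Id-\Theta_{h_0}$ has degree $-1$ on $\mathcal B$ and norm at least $3c$ on $\partial\mathcal B$. Refine the partition, and choose $h$ constant on each $I_i$ and so close to $h_0$ in $L^1$ that $\|\Theta_h(f)-\Theta_{h_0}(f)\|_E<c$ for all $f$.

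For each $i$, let $b_i$ be given by Lemma \ref{l:two} with $p^\pm=\frac12(1\pm\tanh h|_{I_i})$ and accuracy $\varepsilon$. Let $\chi_i$ be a smooth function supported in the interior of $I_i$ and equal to $1$ outside a subset of $I_i$ of measure $\varepsilon/n$. Put
$$b(t,\alpha,x)=\sum_i\chi_i(\alpha)b_i(t,x).$$

Let $f\in\overline{\mathcal B}$, and let $\alpha$ satisfy $\chi_i(\alpha)=1$ and $N_f(\alpha)\le K$. At this label, $F$ is bounded by $\sqrt TK$ and is $K$-Lipschitz for $\mathsf d$. By Kantorovich duality, multiplying by $e^{-F}$ and normalizing increases $\mathcal W$ by at most a factor $C_K$. Integrating over the initial point gives
$$\int_0^Td_1\big(\mu^f(t,\alpha),(\bar\mu+z\sigma)(t,\alpha)\big)^2dt\le C_K\varepsilon,\qquad z=\tanh(h+\mathsf Lf).$$
By \eqref{eq:cheb}, the other labels have measure at most $\varepsilon+C/K^2$. Hence
$$\sup_{f\in\overline{\mathcal B}}\|\Phi_b(f)-\Theta_h(f)\|_E^2\le C_K\varepsilon+C/K^2,$$
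with constants independent of $\varepsilon$. Choose $K$ and then $\varepsilon$ so that this is less than $c^2$. Then $\Id-\Phi_b$ has degree $-1$ on $\mathcal B$, while it has degree $1$ on large balls. So $\Phi_b$ has a fixed point in $\mathcal B$ and another outside $\overline{\mathcal B}$. By Lemma \ref{l:fixed}, (i) fails.

Finally, let $g$ and $m_0$ be continuous. The difference of two distinct continuous flows is nontrivial, so (ii) implies (iii). For any solution, $\ell_1[\mu]$ is jointly continuous, and then $\mu$ is jointly continuous by \eqref{eq:gibbs}. So \eqref{eq:strict} shows that (iii) implies (i).
\end{proof}

\section{The critical horizon}\label{s:horizon}
With the horizon normalized to $1$, define
$$\Lambda=\sup\big\{\lambda>0:\ q_\rho\ge\lambda a_\rho^2\text{ a.e.\ for some nontrivial }\rho\in\mathcal V_1\big\},$$
where $\sup\emptyset=0$.

\begin{theorem}\label{t:horizon}
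Under A\ref{a:data}, the system \eqref{eq:gmfg} has exactly one solution for every drift potential if and only if $T\Lambda\le1$.
\end{theorem}
\begin{proof}
Rescaling time from $[0,1]$ to $[0,T]$ multiplies $q_\rho$ by $T$ and preserves $a_\rho$. So A\ref{a:label} fails if $T\Lambda>1$. Conversely, suppose that A\ref{a:label} fails. The odd operator $A_\sigma$ of Lemma \ref{l:paths} has a real eigenvalue $\lambda>1$, with a bounded eigenfunction $z$. By \eqref{eq:qz}, $\rho=z\sigma$ satisfies $q_\rho=\lambda z^2=\lambda a_\rho^2$. Thus $T\Lambda\ge\lambda>1$. Now apply Theorem \ref{t:main}.
\end{proof}

For an integrable weight $w:[0,1]\to(0,\infty)$, let $\Lambda_w\in[0,\infty]$ be the least $\lambda\geq 0$ such that
\begin{equation}\label{eq:weighted}
\int_0^1w\,q_\rho\,d\alpha\le\lambda\int_0^1w\,a_\rho^2\,d\alpha\qquad\text{for all }\rho\in\mathcal V_1 .
\end{equation}
It is enough to test \eqref{eq:weighted} on time independent $\rho$, as one sees by integrating in time. Put $\bar\Lambda=\inf_w\Lambda_w$. Clearly
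$$\Lambda\le\bar\Lambda\le\Lambda_{\mathbf 1}\le|g|_0|\ell_2|_0 .$$
The condition $\Lambda_{\mathbf 1}=0$ is the usual averaged Lasry--Lions condition. The number $1/\bar\Lambda$ is the best horizon obtainable by integrating \eqref{eq:strict} against a fixed weight.

Define
$$\kappa_\pm=\sup\{\pm\ell_2(\nu,\nu):\ \nu(\TT)=0,\ \|\nu\|\le1\}\ge0 .$$
For symmetric $g$, let $[-\theta_-,\theta_+]$ be the convex hull of the spectrum of $g$, so that $\theta_\pm\ge0$.

\begin{proposition}\label{p:explicit}
Let $g$ be symmetric.
\begin{enumerate}
\item[(a)] If $\ell_2$ is symmetric, then $\Lambda=\Lambda_{\mathbf 1}$.
\item[(b)] For every $\ell_2$, one has $\Lambda\ge\max\{\kappa_+\theta_-,\kappa_-\theta_+\}$. If $\kappa_+\kappa_-=0$, then equality holds and $\Lambda=\Lambda_{\mathbf 1}$.
\item[(c)] If $g\equiv p\ge0$, then $\Lambda=p\kappa_-$ for every $\ell_2$.
\end{enumerate}
\end{proposition}
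\begin{proof}
(a) Write a time independent $\rho$ as $a_\rho\sigma$ with $\|\sigma\|\le1$. The operator $A_\sigma$ is self-adjoint. If $\lambda$ is the top of its spectrum, then $\int q_\rho\le\lambda\int a_\rho^2$ by \eqref{eq:qz}. If $\lambda>0$, an eigenfunction $z$ gives $q_{z\sigma}=\lambda z^2\ge\lambda a_{z\sigma}^2$, so $\lambda\le\Lambda$. Hence $\Lambda_{\mathbf 1}\le\Lambda$.

(b) Let $z$ be an eigenfunction of $g$ with eigenvalue $\theta\ne0$, and let $\rho=z(\alpha)\nu$. Then $q_\rho=-\theta\ell_2(\nu,\nu)z^2$, which gives the lower bound. Suppose that $\kappa_-=0$. The symmetric part $(\cdot,\cdot)$ of $\ell_2$ is then a semi-inner product on measures of mass zero. For time independent $\rho$,
$$\int q_\rho=-\iint g(\alpha,\beta)\,(\rho(\alpha),\rho(\beta))\,d\alpha\,d\beta\le\theta_-\int(\rho(\alpha),\rho(\alpha))\,d\alpha\le\theta_-\kappa_+\int a_\rho^2 .$$
If $\kappa_+=0$, change the signs of both $g$ and $\ell_2$.

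(c) For time independent $\rho$, we have $\int q_\rho=-p\,\ell_2(\int\rho,\int\rho)\le p\kappa_-\int a_\rho^2$. The lower bound is in (b).
\end{proof}

\begin{example}
Let $d=1$ and $\ell_2(x,y)=-\cos2\pi(x-y)$, so that $\kappa_+=0$ and $\kappa_-=1$. Consider the two graphons given as examples in \cite{CHHJS}. For $g\equiv p>0$, the critical horizon is $1/p$. The uniform attachment graphon $1-\max\{\alpha,\beta\}$ is the Green function of $-u''$ with $u'(0)=u(1)=0$. Hence $\theta_+=4/\pi^2$, and the solution is unique for every drift potential exactly when $T\le\pi^2/4$.
\end{example}

\section{Averaging over the labels}\label{s:weights}
In the cases just computed, averaging loses nothing. We now show that in general it can lose an arbitrarily large factor.

\subsection{Networks of $n$ clusters}
For a real $n\times n$ matrix $G$, consider the data
\begin{equation}\label{eq:step}
g=G_{ij}\ \text{ on }I_i\times I_j,\qquad \ell_2(x,y)=\phi(x)\phi(y),\qquad\phi(x)=\cos2\pi x_1 .
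\end{equation}
This $\ell_2$ is symmetric and Lasry--Lions monotone. Let $\lambda(G)$ be the supremum of all $\lambda>0$ for which there are a nonzero $a\in[0,\infty)^n$ and a random vector $x\in\RR^n$ with
\begin{equation}\label{eq:lam}
|x_i|\le a_i\ \text{ a.s.},\qquad-\EE[x_i(Gx)_i]\ge\lambda a_i^2\qquad\text{for all }i .
\end{equation}
Let $\bar\lambda(G)$ be the supremum of all $\lambda>0$ for which there is a nonzero positive semidefinite matrix $\Sigma$ with
\begin{equation}\label{eq:lambar}
-(G\Sigma)_{ii}\ge\lambda\Sigma_{ii}\qquad\text{for all }i .
\end{equation}
The two differ only in that \eqref{eq:lam} measures $x_i$ in $L^\infty$, while \eqref{eq:lambar}, with $\Sigma=\EE xx^\top$, measures it in $L^2$. The separation argument in the next proof is the standard one for diagonal stability \cite{BBP78}.

\begin{lemma}\label{l:matrix}
For the data \eqref{eq:step}, $n\Lambda=\lambda(G)$ and $n\bar\Lambda=\bar\lambda(G)$.
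\end{lemma}
\begin{proof}
Given $\rho\in\mathcal V_1$, put
$$x_i(t)=n\int_{I_i}\langle\rho(t,\alpha),\phi\rangle\,d\alpha,\qquad a_i^2=n\int_{I_i}a_\rho^2\,d\alpha,$$
and regard $t$ as uniformly distributed on $[0,1]$. Then
\begin{equation}\label{eq:avg}
|x_i|\le a_i,\qquad\int_{I_i}q_\rho\,d\alpha=-n^{-2}\EE[x_i(Gx)_i].
\end{equation}
This gives $n\Lambda\le\lambda(G)$.

Let $\nu$ be half the difference of the Dirac masses at a maximum and a minimum of $\phi$. A bounded random vector $x$ can be realized as a function of $t\in[0,1]$. The flow $\rho=x_i(t)\nu$ on $I_i$ then has $q_\rho=-n^{-1}\EE[x_i(Gx)_i]$ on $I_i$. This gives $n\Lambda\ge\lambda(G)$.

Suppose that \eqref{eq:lambar} holds, and write $\Sigma=\EE xx^\top$ with $x$ taking finitely many values. Apply \eqref{eq:weighted} to the time independent flow $x_i\nu$ for each value of $x$, and take the expectation. This gives $n\Lambda_w\ge\lambda$ for every $w$. Hence $n\bar\Lambda\ge\bar\lambda(G)$.

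If $\lambda>\bar\lambda(G)$, the compact convex set
$$\{(-(G\Sigma)_{ii}-\lambda\Sigma_{ii})_{i\le n}:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma=1\}$$
is disjoint from $[0,\infty)^n$. Strict separation, followed by a small perturbation, gives $w_i>0$ with $-\sum_iw_ix_i(Gx)_i\le\lambda\sum_iw_ix_i^2$ for all $x\in\RR^n$. By \eqref{eq:avg}, the corresponding step weight has $n\Lambda_w\le\lambda$.
\end{proof}

\begin{example}
Let $n=3$ and $(Gx)_i=x_{i+1}$, with indices modulo $3$. The symmetric part of $G$ has least eigenvalue $-\frac12$, and $\Sigma_{ij}=\cos(2\pi(i-j)/3)$ shows that $\bar\lambda(G)=\frac12$.

In \eqref{eq:lam}, all the $a_i$ must be positive. Put $s_i=x_i/a_i$ and $c_i=-\EE s_is_{i+1}$. Then $c_ia_{i+1}\ge\lambda a_i$, so $\lambda^3\le c_1c_2c_3$. Also $c_1+c_2+c_3\le1$, since $-(s_1s_2+s_2s_3+s_3s_1)\le1$ on $[-1,1]^3$. Thus $\lambda\le\frac13$. Equality is attained when $x$ is uniform on the three sign vectors with one negative entry. The critical horizon is therefore $9$, whereas the best weight gives $6$.
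\end{example}

The following upper bound uses the rounding argument of Nemirovski, Roos and Terlaky \cite{NRT99}.

\begin{lemma}\label{l:upper}
For every real $n\times n$ matrix $G$, one has $\bar\lambda(G)\le2\log(2n)\,\lambda(G)$.
\end{lemma}
\begin{proof}
Let $\Sigma=YY^\top$ satisfy \eqref{eq:lambar}, where $Y$ is square with rows $y_i$. Fix $K>2\log(2n)$, and put
$$\mathcal K=\{\xi\in\RR^n:\ |\xi|^2=n,\ (y_i\cdot\xi)^2\le K|y_i|^2\text{ for all }i\}.$$
Let $Q$ be any symmetric matrix, and let $\xi$ have independent random signs as its coordinates in an orthonormal eigenbasis of $Q$. Then $\xi^\top Q\xi=\operatorname{tr}Q$. By Hoeffding's inequality, $\xi\in\mathcal K$ with probability at least $1-2ne^{-K/2}>0$. So no hyperplane strictly separates $\Id$ from the compact set $\{\xi\xi^\top:\xi\in\mathcal K\}$. Hence some random $\xi\in\mathcal K$ has $\EE\xi\xi^\top=\Id$. Now $x=Y\xi$ and $a_i^2=K\Sigma_{ii}$ satisfy \eqref{eq:lam} with $\lambda/K$ in place of $\lambda$.
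\end{proof}

For the lower bound, we use the antisymmetric part of $G$ to force every admissible $x$ to be isotropic on a subspace of large dimension. A selection of Dvoretzky--Rogers type \cite{DR50} then shows that $x$ cannot be small in $L^\infty$. A logarithmic gap is known for a related semidefinite relaxation, the Grothendieck inequality on graphs \cite{AMMN06}.

\begin{lemma}\label{l:lower}
For every sufficiently large even $r$, there is a matrix $G$ of size at most $4r^4$, with positive entries, such that $\bar\lambda(G)>0$ and $\lambda(G)\le9\bar\lambda(G)/\log r$.
\end{lemma}
\begin{proof}
\emph{Step 1: the vectors.} Let $m=r^3$. There are $y^1,\dots,y^m\in\RR^r$ such that:
\begin{enumerate}
\item[(a)] any $r$ of them are linearly independent;
\item[(b)] $\sum_k|y^k|^2\le2mr$;
\item[(c)] any intersection of $r$ closed half-spaces with standard Gaussian measure at most $\frac14$ contains at most half of them.
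\end{enumerate}
Indeed, independent standard Gaussian vectors satisfy (a) almost surely, and (b) with probability at least $\frac12$. By the Vapnik--Chervonenkis inequality, (c) fails with probability at most $8(m+1)^{r(r+1)}e^{-m/512}$, which tends to $0$.

\emph{Step 2: the matrix.} For each $k$, choose a basis $u^{k,1},\dots,u^{k,r-1}$ of $(y^k)^\perp$. List the $n=4m(r-1)$ pairs $(\pm y^k,\pm u^{k,l})$ as $(y_i,u_i)$. Let $Y$ and $U$ be the $n\times r$ matrices with rows $y_i$ and $u_i$. The choice of signs gives $U^\top Y=0$ and $\mathbf 1^\top Y=0$. Let $\Pi$ be the orthogonal projection onto the complement of the range of $Y$, and put
$$J=U(Y^\top Y)^{-1}Y^\top,\qquad B=\Pi+J-J^\top+M\mathbf 1\mathbf 1^\top,$$
with $M>0$ so large that $B$ has positive entries. Then
\begin{equation}\label{eq:B}
BY=U,\qquad x^\top Bx\ge|\Pi x|^2 .
\end{equation}
Put $G_\varepsilon=B-\varepsilon\Id$, which has positive entries for small $\varepsilon>0$. For $\Sigma=YY^\top$ we have $(B\Sigma)_{ii}=u_i\cdot y_i=0$. Hence $\bar\lambda(G_\varepsilon)\ge\varepsilon$.

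\emph{Step 3: isotropy.} Put $\kappa=9/\log r$. Suppose, for a contradiction, that $\lambda(G_\varepsilon)>\kappa\varepsilon$ along a sequence $\varepsilon\to0$. Then there are $a$ and $x$, depending on $\varepsilon$, with $\sum_i a_i^2=1$, $|x_i|\le a_i$ and
$$\varepsilon\,\EE x_i^2-\EE[x_i(Bx)_i]\ge\kappa\varepsilon a_i^2 .$$
Summing over $i$ and using \eqref{eq:B} gives $\EE|x|^2\ge\kappa$. Pass to a subsequential limit of $a$ and of the law of $x$. The limit satisfies
$$\sum_i a_i^2=1,\qquad|x_i|\le a_i,\qquad\EE|x|^2\ge\kappa,\qquad\EE[x_i(Bx)_i]\le0 .$$
By \eqref{eq:B}, the last inequalities are all equalities and $\Pi x=0$. So $x=Y\xi$ for a bounded random $\xi\in\RR^r$, and $\Gamma=\EE\xi\xi^\top$ satisfies $u_i^\top\Gamma y_i=0$ for all $i$. Every $y^k$ is thus an eigenvector of $\Gamma$, and (a) forces $\Gamma=c\,\Id$. By (b),
\begin{equation}\label{eq:kappa}
\kappa\le\EE|x|^2=c\sum_i|y_i|^2\le2cnr .
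\end{equation}

\emph{Step 4: large values.} For every subspace $L$, one has $\EE\operatorname{dist}(\xi,L)^2=c(r-\dim L)$. So we can choose $\xi_1,\dots,\xi_{r/2}$ in the support of $\xi$, each at squared distance at least $cr/2$ from the span of the earlier ones. Let
$$S=\{y\in\RR^r:\ (y\cdot\xi_j)^2\le\tfrac12cr\log r\text{ for all }j\le r/2\}.$$
For a standard Gaussian $y$, the variable $y\cdot\xi_j$, conditioned on the earlier ones, is normal with variance at least $cr/2$. So the Gaussian measure of $S$ is at most $\mathbb P(|Z|\le\sqrt{\log r})^{r/2}$, where $Z$ is standard normal. This is less than $\frac14$ for large $r$. By (c) and the symmetry of $S$, at least half of the $y_i$ lie outside $S$. Since $a_i\ge|y_i\cdot\xi_j|$ for all $j$, we get $1=\sum_i a_i^2\ge\frac14cnr\log r$. With \eqref{eq:kappa}, this gives $\kappa\le8/\log r$, a contradiction. Therefore $G=G_\varepsilon$ has the required properties for small $\varepsilon$.
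\end{proof}

\begin{theorem}\label{t:log}
For the data \eqref{eq:step} and every real $n\times n$ matrix $G$,
$$\Lambda\le\bar\Lambda\le2\log(2n)\,\Lambda .$$
For every sufficiently large $n$, there is a matrix $G$ with entries in $[0,1]$ for which $\bar\Lambda\ge\frac1{40}(\log n)\Lambda>0$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas \ref{l:matrix} and \ref{l:upper}. For the second, apply Lemma \ref{l:lower} with the largest even $r$ such that $4r^4\le n$. For large $n$ we have $\log r\ge\frac9{40}\log n$. Rescale the matrix and pad it with zero rows and columns. Padding does not change $\lambda(G)$, since \eqref{eq:lam} forces $a_i=0$ on a zero row, and it does not decrease $\bar\lambda(G)$. Finally, $\Lambda>0$ by the first claim.
\end{proof}

\subsection{Symmetric graphons}
The direction of the edges can be moved from $g$ into $\ell_2$.

\begin{theorem}\label{t:sym}
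For every $d\ge1$ and $K>0$, there are a smooth symmetric $g:[0,1]^2\to[-1,1]$ and a smooth $\ell_2$ on $\TT\times\TT$ such that $\bar\Lambda>K\Lambda$.
\end{theorem}
\begin{proof}
By Lemma \ref{l:matrix} and Theorem \ref{t:log}, fix an $n\times n$ matrix $G$ with entries in $[0,1]$ and $\bar\lambda(G)>4K\lambda(G)>0$. Let $N=nm$, and cut $[0,1]$ into $N$ equal intervals $I'_k$. Define $i(k)$ by $I'_k\subset I_{i(k)}$, and put $\hat G_{kl}=G_{i(k)i(l)}$. Let $\phi_1,\dots,\phi_N$ be smooth functions on $\TT$ with disjoint supports, each with range $[-1,1]$. For a symmetric sign matrix $H$ with unit diagonal, set
$$g=H_{kl}\ \text{ on }I'_k\times I'_l,\qquad\ell_2(x,y)=\sum_{k,l}H_{kl}\hat G_{kl}\,\phi_k(x)\phi_l(y).$$

\emph{Step 1: the choice of $H$.} For $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_k=(\xi_k^{k'})_{k'}\in\RR^N$, define
$$\mathcal E_i(\xi)=\frac1{N^2}\sum_{k:\,i(k)=i}\ \sum_l\Big(H_{kl}\sum_{k',l'}H_{k'l'}\hat G_{k'l'}\,\xi_k^{k'}\xi_l^{l'}-\hat G_{kl}\,\xi_k^k\xi_l^l\Big).$$
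We claim that, for large $N$, some $H$ satisfies $|\mathcal E_i(\xi)|\le6N^{-1/3}$ for all $i$ whenever every $\xi_k$ lies in the unit ball of $\ell^1$.

The terms with $k=l$ contribute at most $2/N$. The rest is affine in each $\xi_k$. So it suffices to consider the $(2N)^N$ extreme points $\xi_k=\pm\mathbf e_{\zeta(k)}$, where $\zeta$ maps $\{1,\dots,N\}$ to itself. The term $(k,l)$ vanishes if $\zeta$ fixes both indices. Pairs exchanged by $\zeta$ contribute at most $1/N$. What remains is
$$N^{-2}\sum_ec_eH_eH_{\zeta(e)},\qquad|c_e|\le2,$$
summed over unordered pairs $e$ with $\zeta(e)\ne e$. Here $H_{\zeta(e)}=1$ if $\zeta(e)$ is a single index.

Consider the graph on unordered pairs that joins $e$ to $\zeta(e)$. Each of its subgraphs has at most as many edges as vertices, so it is 3-colourable. Choose the $H_e$ independently and uniformly. Given the signs outside one colour class, the sum over that class is a sum of independent centred terms. By Hoeffding's inequality, it exceeds $N^{5/3}$ in absolute value with probability at most $2e^{-N^{4/3}/4}$. A union bound over $3n(2N)^N$ events proves the claim. Fix such an $H$.

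More generally, suppose that $|\xi_k|_{\ell^1}\le c_k$ with $N^{-1}\sum_k c_k^2\le1$. Separating the indices with $c_k>L$ gives $|\mathcal E_i(\xi)|\le6L^2N^{-1/3}+4/L$. With $L=N^{1/9}$, we obtain
\begin{equation}\label{eq:E}
|\mathcal E_i(\xi)|\le10N^{-1/9}.
\end{equation}

\emph{Step 2: $n\Lambda\le2\lambda(G)$ for large $N$.} Otherwise, along a sequence of $N$, there is $\rho\in\mathcal V_1$ with $\int a_\rho^2=1$ and $nq_\rho\ge2\lambda(G)a_\rho^2$. Put
$$\xi_k^{k'}(t)=N\int_{I'_k}\langle\rho(t,\alpha),\phi_{k'}\rangle\,d\alpha,\qquad x_i(t)=\frac1m\sum_{k:\,i(k)=i}\xi_k^k(t),\qquad a_i^2=n\int_{I_i}a_\rho^2 .$$
Since the supports of the $\phi_{k'}$ are disjoint, $|\xi_k|_{\ell^1}\le N\int_{I'_k}a_\rho$. So \eqref{eq:E} applies, and $|x_i|\le a_i$ with $\sum_i a_i^2=n$. Also
$$\int_{I_i}q_\rho\,d\alpha=-n^{-2}\EE[x_i(Gx)_i]-\EE\,\mathcal E_i(\xi).$$
Therefore
$$-\EE[x_i(Gx)_i]\ge2\lambda(G)a_i^2-10n^2N^{-1/9}.$$
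A subsequential limit satisfies \eqref{eq:lam} with $\lambda=2\lambda(G)$, which is impossible. Fix $N$ large.

\emph{Step 3: smoothing.} Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the end points of every $I'_k$, and equal to $1$ on a set $Z$ that fills half of each $I'_k$. The kernel $\tilde g(\alpha,\beta)=\chi(\alpha)g(\alpha,\beta)\chi(\beta)$ is smooth and symmetric. The function $q_\rho$ for $\tilde g$ is the function $q_{\chi\rho}$ for $g$, and $a_{\chi\rho}\le a_\rho$. So the bound $n\Lambda\le2\lambda(G)$ also holds for $\tilde g$.

Let $\nu_k$ be half the difference of the Dirac masses at a maximum and a minimum of $\phi_k$. Then $H_{kl}\,\ell_2(\nu_k,\nu_l)=\hat G_{kl}$. For $x\in\RR^n$, take $\rho=x_{i(k)}\nu_k$ on $Z\cap I'_k$ and $\rho=0$ off $Z$. For $\tilde g$, this flow has $q_\rho=-x_i(Gx)_i/(2n)$ and $a_\rho=|x_i|$ on $Z\cap I_i$. Testing \eqref{eq:weighted} as in Lemma \ref{l:matrix} gives
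$$n\bar\Lambda\ge\tfrac12\bar\lambda(G)>2K\lambda(G)\ge Kn\Lambda .\qedhere$$
\end{proof}

\section{Concluding remarks}\label{s:conclusion}
Theorem \ref{t:main} shows that, once the Pinsker term is added, the one-label form of monotonicity suggested by \cite{CHHJS} is exact. Theorems \ref{t:log} and \ref{t:sym} show that no weighted average over the labels can replace it, even up to a constant factor in the horizon.

The proof of \eqref{eq:strict} does not use the form of $\ell_1$. For any coupling with $\ell_1[\mu]$ continuous in $(t,x)$, condition (iii) therefore allows at most one solution with continuous $\mu$. Our proof of necessity uses the linearity of $\ell_1$, and we do not claim it for nonlinear couplings. Both directions use the quadratic control cost.

The criterion concerns all drift potentials at once. The potential that we construct depends on time and on the label, and we have no bound on its size. For a particular $b$, uniqueness may hold beyond $1/\Lambda$.

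Finally, the graphon in Theorem \ref{t:sym} takes both signs, and its $\ell_2$ is not symmetric. The latter is unavoidable when $K\ge1$, by Proposition \ref{p:explicit}. We do not know whether $\bar\Lambda/\Lambda$ is bounded over symmetric graphons with values in $[0,1]$.

\section{Appendix}
We use the following notation.
\begin{itemize}
\item $|f|_0$ is the supremum norm, and $|f|_1=|f|_0+|\nabla f|_0$. For $x,y\in\TT$, $|x-y|$ is the distance on the torus. For a set of labels $S$, $|S|$ is its Lebesgue measure.
\item $\mathcal P_1(\TT)$ is the set of probability measures with the 1-Wasserstein distance $d_1$, and $\langle\nu,\phi\rangle=\int\phi\,d\nu$. A measure valued map is Borel if its pairing with every continuous function is Borel.
\item $\|\nu\|$ is the total mass of $|\nu|$. Mutually singular probability measures are at distance $2$.
\end{itemize}
We also use the following standard facts.
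\begin{itemize}
\item Degree means Leray--Schauder degree about $0$, with its homotopy, additivity and product properties \cite[Chapter 2]{Dei85}. If $B$ is compact and $\Id-B$ is invertible, its degree is $(-1)^k$, where $k$ is the total algebraic multiplicity of the real eigenvalues of $B$ greater than $1$. Oddness is therefore open in the operator norm. If $B_1$ and $B_2$ are bounded and one of them is compact, then $B_1B_2$ is odd if and only if $B_2B_1$ is odd.
\item Hoeffding's inequality: for independent uniform signs $s_j$ and real numbers $c_j$,
$$\mathbb P\Big(\Big|\sum_j c_js_j\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_j c_j^2}\Big).$$
\item The Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL96}: suppose that a class of sets picks out at most $s(m)$ subsets from any $m$ points. Then the empirical measure of $m$ independent samples differs from the true measure by more than $\varepsilon$ on some set of the class with probability at most $8s(m)e^{-m\varepsilon^2/32}$. For intersections of $r$ half-spaces in $\RR^r$, one may take $s(m)=(m+1)^{r(r+1)}$.
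\end{itemize}

\end{document}
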